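# THE SPECTRUM OF STATE-DEPENDENCE IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How little can $k$ linear features per input depend on the state of a Gaussian stream? With two centered states, an eigensolver gives the answer. Linearly Independent Feature Extraction (`LIFE`) seeks such an answer for any number of states. We prove that, when features may combine several inputs, no algorithm can supply it. For three well-conditioned states in dimension $d$, neither the least nor the greatest dependence can be computed to within $\varepsilon d$, for an absolute constant $\varepsilon>0$. Two states suffice for dependence conditional on a label, and for the optimal risk of Invariant Risk Minimization. With four states, it is undecidable whether exactly invariant features exist or all features of the same rate have dependence at least $\varepsilon d$. Each of these numbers of states is the smallest possible. The proofs fold an arbitrary nonlocal game into at most four covariance matrices, losing only a constant in the gap.

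## 1 INTRODUCTION

This paper concerns the limits of linear representation learning. Its objects are the stateful input streams of the `LIFE` paper (Anonymous): sequences of Gaussian inputs whose law is set by a discrete state of the world. Its subject is the least dependence on the state that a representation of a given rank can have.

That paper makes two proposals. Dependence should be treated as a matter of degree and read from a spectrum. The existence of invariant features should be tested rather than assumed. It expresses total dependence as the trace of one symmetric matrix and extracts the bottom eigenvectors. Their eigenvalues, however, only bound the dependence of the extracted features from above. One may hope that a better algebra, or a convex relaxation, would give the true minimum.

We settle this for streams, where a feature may combine a window of inputs. Windows matter: Appendix A gives three states with no invariant feature of one input, but two invariant features of two inputs.

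**Our contribution** is to locate the exact number of states at which these problems pass from linear algebra to the halting problem. There are three results.

**First, the degree of dependence** is uncomputable with three states, or with two states and a label, even up to an error proportional to the dimension (Theorem 1).

**Second, the existence of invariant features** is decided by eigenvalue signs with three states and is undecidable with four (Theorem 2).

**Third, invariant risk minimization** has an uncomputable optimal value with two states (Theorem 3).

The distributions are known exactly, and no complexity assumption is made. The source of undecidability is MIP\* = RE (Ji et al., 2020). The work here is to reach the minimal number of states while keeping a gap proportional to the dimension.

## 2 THE SPECTRUM OF STATE-DEPENDENCE

Section 2.1 defines the optimal dependence, and Section 2.2 records what eigensolvers say about it. Section 2.3 turns computations into problems about projections, which leads to the main theorem in Section 2.4. Proofs are in the appendices.

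We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Projections are orthogonal, and a *reflection* is a matrix $2P-I$ with $P$ a projection. A matrix $A$ given on $\mathbb R^d$ acts on $\mathbb R^d\otimes\mathbb R^n$ as $A\otimes I_n$, still written $A$. Constants in $O(\cdot)$ are absolute. Constants chosen in the proofs are rational and are built into the reductions.

### 2.1 Streams and Windows

The state $l$ is uniform on $\{1,\dots,m\}$. Given $l$, inputs are drawn independently from one of two processes, both special cases of the `LIFE` model.

**DGP-1** (Unlabelled). $x_i\mid l\sim\mathcal N(0,\Sigma_l)$ on $\mathbb R^d$.

**DGP-2** (Labelled). $y_i\sim\mathcal N(0,I_d)$ and $x_i\mid y_i,l\sim\mathcal N(A_ly_i,\Sigma_l)$.

A stream is *regular* if its matrices are rational, $\frac12I\preceq\Sigma_l\preceq\frac32I$, and $\|A_l\|_{\rm op}\le1$.

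A *feature of rate $k$ and window $n$* is $z=W^\top(x_1,\dots,x_n)$, where $W$ is a $dn\times kn$ matrix of full column rank. As in `LIFE`, its dependence is the symmetrized mutual information
$$S(z;l)=\mathbb E\,KL(\mathbb P_{z\mid l}\,\|\,\mathbb P_{z\mid l'}),$$
where $l'$ is an independent copy of $l$. Under DGP-2, $S(z;l\mid y)$ is the same quantity given the labels, averaged over them. Both depend only on the range of $W$, so we take $W^\top W=I$ and put $P=WW^\top$.

**Definition 1** (Optimal dependence). Over features of rate $k$ and window $n$, let
$$D_n^-(k)=\tfrac1n\min_W S(z;l),\qquad D_n^+(k)=\tfrac1n\max_W S(z;l),\qquad D^\pm(k)=\lim_{n\to\infty}D_n^\pm(k).$$
Define $D^\pm(k\mid y)$ in the same way from $S(z;l\mid y)$.

Dependence adds over disjoint windows. Hence the limits exist, with $D^-=\inf_nD_n^-$ and $D^+=\sup_nD_n^+$. The minimum is the goal of robust representation learning. The maximum is the classical divergence criterion of discriminant analysis.

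The limit also matters for single inputs. A window is one input with covariances $\Sigma_l\otimes I_n$, and this repetition multiplies eigenvalue sums by $n$. Any general lower bound on $D_1^-$ that scales in this way is also a lower bound on $D^-$. Thus $D^-$ is the best such bound.

### 2.2 What an Eigensolver Computes

Whiten DGP-1 so that $\mathbb E\Sigma_l=I$, and let $C_l=W^\top\Sigma_lW$. The Gaussian divergence formula and $\mathbb EC_l=I$ give
$$S(z;l)=\frac1{2m}\sum_l\operatorname{Tr}[C_l^{-1}-I]=\frac1{2m}\sum_l\operatorname{Tr}\big[(C_l-I)^2C_l^{-1}\big].\tag{1}$$
In this setting `LIFE` minimizes $\frac12\operatorname{Tr}[W^\top(\mathbb E\Sigma_l^{-1}-I)W]$. This is an upper bound on (1), because $C_l^{-1}\preceq W^\top\Sigma_l^{-1}W$. For two states, classical results give the exact optimum.

**Proposition 1** (Two states). *Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma_2^{-1}\Sigma_1$, and let $\phi(u)=(u+u^{-1}-2)/8$. For every $n$, $D_n^+(k)$ is the sum of the $k$ largest values $\phi(\lambda_i)$, and*
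$$D_n^-(k)=\sum_{i=1}^k\min\{\phi(u):\lambda_i\le u\le\lambda_{i+d-k}\}.$$

### 2.3 Folding a Computation into Two Matrices

The window length will play the role of the dimension of an entangled strategy. We first encode a Turing machine as a packing problem with a bounded number of blocks.

**Proposition 2** (Packing). *There are absolute constants $c$ and $\varepsilon_0\in(0,1]$, and an algorithm that maps a Turing machine $\mathsf T$ to integers $p$, $r\le cp$ and a symmetric integer matrix $B$. The matrix has $c\times c$ blocks of size $p$, with $B_{ii}=0$ and $\|B_{ij}\|_{\rm op}\le1$. For block diagonal projections $P=P_1\oplus\dots\oplus P_c$ on $\mathbb R^{cp}\otimes\mathbb R^n$:*

*(i) If $\mathsf T$ halts, some $n$ and $P$ satisfy $PBP=0$ and $\operatorname{Tr}P=rn$.*

*(ii) Otherwise, all $n$ and $P$ satisfy $\|PBP\|^2+(rn-\operatorname{Tr}P)_+\ge\varepsilon_0pn$.*

A feature need not be block diagonal, and three states offer only two independent covariance differences. The next result uses one quadratic term and one linear term to enforce both the block structure and the packing constraints.

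**Proposition 3** (Folding). *There is an absolute $\varepsilon_1>0$ such that, for each sign $\sigma=\pm1$, an algorithm maps $\mathsf T$ to integers $k\le d$, a rational $\vartheta$, and rational symmetric $d\times d$ matrices $Z,K$ of operator norm $O(1)$, with the following property. Let*
$$\psi(P)=\|PZP\|^2+\operatorname{Tr}KP .$$

*(i) If $\mathsf T$ halts, $\sigma\psi(P)\le\vartheta n$ for some $n$ and some projection $P$ of rank $kn$.*

*(ii) Otherwise, $\sigma\psi(P)\ge(\vartheta+\varepsilon_1d)n$ for all $n$ and all projections $P$ on $\mathbb R^d\otimes\mathbb R^n$.*

### 2.4 Uncomputability

**Theorem 1** (Degree of dependence). *There is an absolute $\varepsilon>0$ such that, for each quantity below, no algorithm given $k$ and a regular stream always outputs a number within $\varepsilon d$ of it:*

*(i) $D^-(k)$ or $D^+(k)$, under DGP-1 with three states;*

*(ii) $D^-(k\mid y)$ or $D^+(k\mid y)$, under DGP-2 with two states.*

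All four quantities are $O(d)$, so the order of the error is optimal. They change by $O(\delta d)$ when the matrices move by $\delta$ in operator norm. The obstruction therefore survives perturbations of constant size.

**Corollary 1** (Window length). *For regular three-state streams, no computable function of the stream and $k$ bounds the least $n$ with $D_n^-(k)\le D^-(k)+\varepsilon d/2$.*

## 3 EXISTENCE OF INVARIANT FEATURES

This section asks only whether the least dependence is zero. That question remains decidable for one more state.

### 3.1 Three States

The following is a consequence of a theorem of Li & Sze (2008).

**Proposition 4.** *Under DGP-1 with three states, let $\nu$ be the minimum over $\theta$ of the number of nonnegative eigenvalues of*
$$\cos\theta\,(\Sigma_1-\Sigma_3)+\sin\theta\,(\Sigma_2-\Sigma_3).$$
*If $k\le\nu$, then $D_2^-(k)=0$. If $k>\nu$, then $D^-(k)>0$. For rational streams, $\nu$ is computable.*

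### 3.2 Four States

**Theorem 2** (Invariance). *There are an absolute $\varepsilon>0$ and an algorithm that maps $\mathsf T$ to a rate $k$ and a regular four-state stream under DGP-1, such that:*

*(i) If $\mathsf T$ halts, some feature of rate $k$ and finite window is exactly independent of the state.*

*(ii) Otherwise, $D^-(k)\ge\varepsilon d$.*

In particular, with four states $D^-$ cannot be computed to within any multiplicative factor.

## 4 RELATED WORK

**Divergence-based feature extraction** for two centered Gaussians goes back to Kadota & Shepp (1967). Chen & Kortje (2024) study two Gaussians with unequal means. Stationary subspace analysis (von Bünau et al., 2009) minimizes a related divergence numerically. Propositions 1 and 4 are applications of known matrix theorems, included to show that our numbers of states are optimal.

**Limits of invariant learning.** Rosenfeld et al. (2021) show that Invariant Risk Minimization can fail when states are few. Gu et al. (2025) prove that finding an invariant set of covariates is NP-hard. Zhou et al. (2026) give a conditional average-case barrier for invariant subspace recovery. These results concern single inputs. We know of no earlier uncomputability result for invariant learning or linear discriminant analysis.

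**Undecidability from games.** We use MIP\* = RE with answers of bounded size (Ji et al., 2020; Dong et al., 2024). Mančinska et al. (2016) relate perfect strategies to packings of projections, and Proposition 2 is a robust version with boundedly many blocks. The closest result in spirit is the uncomputability of Gaussian network capacity (arXiv:2612.51166). It concerns communication over networks, whereas our setting has one memoryless source and one linear map.

**Tools.** Degree reduction by expanders is due to Papadimitriou & Yannakakis (1991), and Culf et al. (2025) adapt it to entangled games. Lemma 1 combines it with the construction of quantum expanders from group representations (Harrow, 2008). Proposition 3 follows the idea of second-order perturbation gadgets (Kempe et al., 2006). Theorem 2 adapts the familiar device of replacing a graph vertex by a path. The analogy between independent sets and isotropic subspaces is developed by Bei et al. (2021).

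## 5 CONSEQUENCES FOR OUT-OF-DOMAIN GENERALIZATION

### 5.1 Invariance as a Hypothesis

If a stream has an invariant feature of rate $k$, a search over windows eventually confirms it. No matching procedure refutes the hypothesis, even when it fails by a wide margin.

**Corollary 2** (No general refutation). *For every sound, effectively axiomatized proof system, there are a regular four-state stream and a rate $k$ with $D^-(k)\ge\varepsilon d$ for which the system does not prove $D^-(k)>0$.*

### 5.2 Invariant Risk Minimization

Consider DGP-2. Following Arjovsky et al. (2019), call a feature $z$ of any rank *admissible* if the least-squares linear map from $z$ to $(y_1,\dots,y_n)$ is the same in every state. Let $R_{\rm IRM}$ be the infimum, over all windows and admissible features, of the expected squared error of this common predictor divided by $n$.

**Theorem 3** (Invariant risk). *There is an absolute $\varepsilon>0$ such that no algorithm computes $R_{\rm IRM}$ to within $\varepsilon d$ for all regular two-state streams.*

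## 6 CONCLUSION AND PERSPECTIVES

For unlabelled streams, eigenvalues determine the optimal dependence with two states and the existence of invariants with three. One more state makes each question undecidable. With three states, measuring the degree of dependence is thus strictly harder than testing invariance.

These are worst-case results for linear features, with unbounded dimension and window. For a fixed window, every quantity here is computable. Our constants are very small and we have not estimated them. We do not know whether uncomputability already occurs in a fixed dimension.

## REFERENCES

- Alamouti. A simple transmit diversity technique for wireless communications. *IEEE JSAC*, 1998.
- Anonymous. Linearly Independent Feature Extraction. Manuscript.
- Arjovsky, Bottou, Gulrajani, Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- Bei, Chen, Guan, Qiao, Sun. From independent sets and vertex colorings to isotropic spaces and isotropic decompositions. *SIAM J. Comput.*, 2021.
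- von Bünau, Meinecke, Király, Müller. Finding stationary subspaces in multivariate time series. *Phys. Rev. Lett.*, 2009.
- Chen, Kortje. Divergence maximizing linear projection for supervised dimension reduction. arXiv:2408.05827, 2024.
- Cleve, Mittal. Characterization of binary constraint system games. *ICALP*, 2014.
- Culf, Mastel, Paddock, Spirig. The quantum smooth label cover problem is undecidable. arXiv:2510.03477, 2025.
- Dong, Fu, Natarajan, Qin, Xu, Yao. The computational advantage of MIP\* vanishes in the presence of noise. *CCC*, 2024.
- Ershov, Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Invent. Math.*, 2010.
- Fan, Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 1957.
- Gu, Fang, Xu, Guo, Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. Preprint, 2025.
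- Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.*, 2008.
- Hoory, Linial, Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.
- Ji, Natarajan, Vidick, Wright, Yuen. MIP\* = RE. arXiv:2001.04383, 2020.
- Kadota, Shepp. On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Trans. Inf. Theory*, 1967.
- Kempe, Kitaev, Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.*, 2006.
- Li, Sze. Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations. *Proc. AMS*, 2008.
- Mančinska, Roberson, Varvitsiotis. On deciding the existence of perfect entangled strategies for nonlocal games. *Chicago J. Theor. Comput. Sci.*, 2016.
- Papadimitriou, Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Rosenfeld, Ravikumar, Risteski. The risks of invariant risk minimization. *ICLR*, 2021.
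- Zhou, Li, Hu, Wang, Zhang, Zhang. Is spurious correlation removal always learnable? arXiv:2606.12930, 2026.
- *LIN-MIP\* = RE.* arXiv:2612.47621.
- *The uncomputability of Gaussian network capacity.* arXiv:2612.51166.

# Appendices

The published results we use are stated as Facts 1–5 in Appendix D.

## A THREE STATES EXAMPLE

Take
$$\Sigma_1=I_2,\qquad \Sigma_2=\begin{bmatrix}3/2&0\\0&1/2\end{bmatrix},\qquad \Sigma_3=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$
If $w^\top x$ is independent of the state, then $w_1^2=w_2^2$ and $w_1w_2=0$, so $w=0$. Now let $J$ be the rotation by a right angle. The feature $x_1+Jx_2$ has covariance $\Sigma_l+J\Sigma_lJ^\top=2I_2$ in every state. This is the identity behind the code of Alamouti (1998).

## B CONSTRUCTING THE PACKING PROBLEM

### B.1 A Bounded Commutation Test

**Lemma 1.** *There is an absolute $g$ with the following property. From a list $u_1,\dots,u_M$, one can compute an integer $q$ depending only on $M$, and signed permutation matrices $U_1,\dots,U_g$ on $\mathbb R^M\otimes\mathbb R^q$. For every $n$, they commute with the algebra*
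$$\mathcal A=\Big\{\bigoplus_{e=1}^M I_q\otimes T_{u_e}\ :\ T_u\in\mathbb R^{n\times n}\Big\},$$
*and every matrix $T$ satisfies $\operatorname{dist}(T,\mathcal A)=O(\max_j\|U_jT-TU_j\|)$.*

*Proof.* Choose the least odd prime $\ell>M$, and let $\chi$ be the quadratic character of $\mathbb F_\ell^\times$. The group $SL_3(\mathbb F_\ell)$ acts on the real functions on $\mathbb F_\ell^3\setminus\{0\}$ that satisfy $f(\lambda v)=\chi(\lambda)f(v)$. This space has one basis vector for each line. The action is a representation $\rho$ by signed permutation matrices of size $q=\ell^2+\ell+1$.

For independent $v,w$, some group element fixes $v$ and multiplies $w$ by a nonsquare. It fixes one of the two basis vectors and negates the other. A matrix commuting with $\rho$ is therefore diagonal, and by transitivity it is scalar. Since $\rho$ is nontrivial, it has no nonzero fixed vector.

Evaluate the group $EL_3(\mathbb Z[t])$ of Fact 2 at $t=1,\dots,M$ modulo $\ell$. By polynomial interpolation, this maps onto $SL_3(\mathbb F_\ell)^M$. Apply $\rho$ in each coordinate, and let $U_1,\dots,U_{12}$ be the block diagonal images of the generators.

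If $T$ commutes with these matrices, its off-diagonal blocks satisfy $\rho(h)T_{ee'}=T_{ee'}$ for all $h$, so they vanish. The commutant is thus $\{\bigoplus_eI_q\otimes T_e\}$. By Fact 2, applied to the conjugation action, every $T$ lies within $O(\max_{j\le12}\|U_jT-TU_j\|)$ of some $T'$ in this commutant.

For the remaining $U_j$, place the permutations of Fact 3 on each class $\{e:u_e=u\}$ and tensor with $I_q$. They can be found by exhaustive search. Fact 3, applied entrywise, gives $\operatorname{dist}(T',\mathcal A)=O(\max_j\|U_jT'-T'U_j\|)$. Finally,
$$\|U_jT'-T'U_j\|\le\|U_jT-TU_j\|+2\|T-T'\|.\qquad\square$$

### B.2 Proposition 2

**Construction.** Take the game of Fact 1, with question pairs $(u_e,v_e)$ for $e\le M$. Apply Lemma 1 to each player's list of questions. Put $p=Mq$ and, here and in Appendix C, $N=pn$.

The first player has blocks $(\alpha,j)$, where $1\le\alpha\le a$ and $0\le j\le g+1$. Set $U_{j,g+1}=U_{g+1,j}^\top=U_j$ for $1\le j\le g$, and $U_{jj'}=I$ for all other pairs. For $\alpha\ne\alpha'$, the block of $B$ between $(\alpha,j)$ and $(\alpha',j')$ is $U_{jj'}$. The second player has blocks $(\beta,j)'$, joined in the same way using that player's matrices.

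Between $(\alpha,0)$ and $(\beta,0)'$, place the diagonal projection $\Pi_{\alpha\beta}$ onto the indices $e$ at which the answers $(\alpha,\beta)$ are rejected. All other blocks vanish. Thus $c=2a(g+2)$. Set $r=2(g+2)p$.

**If $\mathsf T$ halts**, take a strategy of loss zero. Put $\bigoplus_eI_q\otimes E^\alpha_{u_e}$ in each block $(\alpha,j)$, and do the same for the second player. These projections commute with that player's matrices $U_j$, and their traces sum to $rn$. For rejected answers, $\|E^\alpha_{u_e}F^\beta_{v_e}\|^2=\operatorname{Tr}E^\alpha_{u_e}F^\beta_{v_e}=0$. Hence $PBP=0$.

**If $\mathsf T$ does not halt**, let $\delta^2=\|PBP\|^2+(rn-\operatorname{Tr}P)_+$, and write $X\approx Y$ for $\|X-Y\|=O(\delta)$. The matrix $Q_j=\sum_\alpha P_{\alpha j}$ satisfies
$$\|I-Q_j\|^2=N-\operatorname{Tr}Q_j+\sum_{\alpha\ne\alpha'}\|P_{\alpha j}P_{\alpha'j}\|^2 .$$
Summed over $j$ and both players, the right side is at most $\delta^2$. So $Q_j\approx I$. For $U=U_{jj'}$ it follows that
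$$P_{\alpha j}U\approx P_{\alpha j}UQ_{j'}\approx P_{\alpha j}UP_{\alpha j'}\approx Q_jUP_{\alpha j'}\approx UP_{\alpha j'} .$$
Taking $j'=0$ gives $P_{\alpha j}\approx P_{\alpha0}$. Taking $j'=g+1$ then gives $P_{\alpha0}U_j\approx U_jP_{\alpha0}$.

Let $T$ be the orthogonal projection of the matrix $\sum_\alpha\alpha P_{\alpha0}$ onto $\mathcal A$. It is obtained by averaging diagonal blocks, so it is symmetric with operator norm $O(1)$. By Lemma 1, $T\approx\sum_\alpha\alpha P_{\alpha0}$. Hence $f(T)\approx\sum_\alpha f(\alpha)P_{\alpha0}$ for each fixed polynomial $f$.

Let $T'\in\mathcal A$ be obtained by rounding the eigenvalues of $T$ to $\{1,\dots,a\}$. The choice $f(x)=\prod_\alpha(x-\alpha)$ shows that $T'\approx T$. The Lagrange polynomials then show that the spectral projections $E^\alpha$ of $T'$ satisfy $E^\alpha\approx P_{\alpha0}$.

The $E^\alpha$ lie in $\mathcal A$, so they define one projective measurement for each question. Construct $F^\beta$ in the same way. By Fact 1,
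$$\gamma N\le N\cdot\text{loss}=\sum_{\alpha,\beta}\|E^\alpha\Pi_{\alpha\beta}F^\beta\|^2=O(\delta^2).\qquad\square$$

## C PROOFS

### C.1 Proposition 1

Whiten so that $\Sigma_2=I$. For $n=1$ we have $S=\sum_i\phi(\mu_i)$, where $\mu_1\le\dots\le\mu_k$ are the eigenvalues of $W^\top\Sigma_1W$. By Fact 4, the only constraints are $\lambda_i\le\mu_i\le\lambda_{i+d-k}$. The minimum takes each $\mu_i$ as close to $1$ as possible.

For the maximum, bound $\phi(\mu_i)$ by $\phi(\lambda_i)$ if $\mu_i\le1$, and by $\phi(\lambda_{i+d-k})$ otherwise. These indices are distinct, and eigenvectors attain the stated value. Repeating each eigenvalue $n$ times and replacing $k$ by $kn$ multiplies both optima by $n$. $\square$

### C.2 Proposition 3

We use the standard fact that an orthogonal polar factor of a matrix is a nearest orthogonal matrix to it. For a symmetric matrix, such a factor is its sign, with $\operatorname{sgn}0=1$.

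**Step 1: an energy on reflections.** Take $B,p,r$ from Proposition 2. Let $\lambda=\varepsilon_0/(2c)$ and $\kappa=\lambda\varepsilon_0$. Define
$$f_0(X)=4\operatorname{Tr}[(B^2-\lambda I)X]+4\lambda(2r-cp)n,\qquad f(X)=\|BX+XB\|^2+f_0(X).$$
On contractions, $f$ is $O(\sqrt N)$-Lipschitz. For a block diagonal reflection $X=2P-I$, expansion gives
$$f(X)=8\big(\|PBP\|^2+\lambda(rn-\operatorname{Tr}P)\big).$$
If $\mathsf T$ halts, $f$ vanishes at the packing of Proposition 2(i). Otherwise $f(X)\ge8\kappa N$ for all such $X$. This is immediate when $\operatorname{Tr}P\le rn$. When $\operatorname{Tr}P>rn$, the bracket is at least $\varepsilon_0N-\lambda cN\ge\kappa N$.

**Step 2: a constrained problem.** We construct an integer diagonal matrix $Z$ and a rational symmetric matrix $C$, both of operator norm $O(1)$, and an affine function $\Lambda$. Put
$$\mathcal L(Y)=ZY+\sigma YZ,\qquad G=\mathcal L(C),\qquad\Theta(R)=\tfrac14\|GR-\sigma RG\|^2+\Lambda(R).$$
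The reflections $X$ with $\mathcal L(X)=0$ will have two properties:

- If $\mathsf T$ halts, one of them has $\Theta(X)=0$ and exactly $kn$ positive eigenvalues.
- Otherwise, all of them have $\Theta(X)\ge2\kappa N$.

*Case $\sigma=-1$.* Let $d=cp$, $k=r$, $Z=\bigoplus_{i=1}^c iI_p$ and $\Lambda=f_0/4$. Let $C_{ij}=B_{ij}/|i-j|$ for $i\ne j$, and $C_{ii}=0$. Then $\mathcal L(X)=0$ means that $X$ is block diagonal. Since $G_{ij}=\pm B_{ij}$, we get $\Theta(X)=f(X)/4$, and Step 1 applies.

*Case $\sigma=+1$.* Let $d=6cp$, $k=3cp$ and $Z=Z_0\oplus(-Z_0)$, where $Z_0=\bigoplus_{i=1}^{3c}iI_p$. The reflections with $\mathcal L(X)=0$ are
$$X=\begin{bmatrix}0&V\\V^\top&0\end{bmatrix},\qquad V=V_1\oplus V_2\oplus V_3,$$
where each $V_i$ is orthogonal and block diagonal on $\mathbb R^{cp}\otimes\mathbb R^n$. All of them have $kn$ positive eigenvalues. For an integer $\mu$ chosen below, set
$$G=\begin{bmatrix}B'&H\\H&-B'\end{bmatrix},\qquad B'=B\oplus0\oplus0,\qquad H=\mu\begin{bmatrix}0&I&I\\I&0&I\\I&I&0\end{bmatrix}.$$
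The entry $G_{ij}$ vanishes whenever $Z_{ii}+Z_{jj}=0$. Dividing the other entries by $Z_{ii}+Z_{jj}$ gives a symmetric $C$ with $\mathcal L(C)=G$. Its operator norm is bounded because there are boundedly many blocks.

Let $\Lambda(R)$ be $f_0/2$, evaluated on the block of $R$ in the position of $V_1$. Multiplying out gives
$$\Theta(X)=\tfrac12f(V_1)+\mu^2\sum_{i<j}\|V_i-V_j^\top\|^2 .$$
If $\mathsf T$ halts, take all three $V_i$ equal to the zero of $f$ from Step 1.

Otherwise let $\xi=\|V_1-V_1^\top\|$. The triangle inequality along $V_1,V_2^\top,V_3,V_1^\top$ shows that the last sum is at least $\xi^2/3$. The sign of $(V_1+V_1^\top)/2$ is a block diagonal reflection within distance $\xi$ of $V_1$. Therefore
$$\Theta(X)\ge4\kappa N-O(\xi\sqrt N)+\mu^2\xi^2/3 .$$
The implied constant does not depend on $\mu$. A large absolute $\mu$ makes the right side at least $2\kappa N$ for every $\xi$.

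**Step 3: removing the constraint.** For small $\eta>0$ and an arbitrary reflection $R$, define
$$J(R)=\|\mathcal L(R)-\eta G\|^2+\eta^2\Lambda(R).$$

Suppose $\mathsf T$ halts. Take $X$ from Step 2 and put $Y=(C-XCX)/2$. Since $Y$ anticommutes with $X$, we have $(X+\eta Y)^2=I+\eta^2Y^2$. Thus $X+\eta Y$ is invertible for all $\eta$, and
$$R=(X+\eta Y)(I+\eta^2Y^2)^{-1/2}$$
is a reflection with $kn$ positive eigenvalues. It equals $X+\eta Y+O(\eta^2)$ in operator norm. From $ZX=-\sigma XZ$ we get $\mathcal L(XCX)=-\sigma XGX$, so
$$\mathcal L(Y)-G=-\tfrac12(G-\sigma XGX).$$
This matrix has norm $\frac12\|GX-\sigma XG\|$. Hence $J(R)=\eta^2\Theta(X)+O(\eta^3N)=O(\eta^3N)$.

Suppose $\mathsf T$ does not halt. Every reflection satisfies
$$\mathcal L(R)R=Z+\sigma RZR=\sigma R\,\mathcal L(R).$$
So $F=\mathcal L(R)-\eta G$ obeys $FR-\sigma RF=-\eta(GR-\sigma RG)$. The left side has norm at most $2\|F\|$, which gives
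$$J(R)\ge\eta^2\,\Theta(R).\tag{2}$$

Assume $J(R)\le2\kappa\eta^2N$. Since $|\Lambda(R)|=O(N)$, it follows that $\|\mathcal L(R)\|=O(\eta\sqrt N)$. The map $\mathcal L$ multiplies each entry by an integer. Deleting the entries with a nonzero multiplier therefore gives a symmetric $R_0\in\ker\mathcal L$ with $\|R-R_0\|=O(\eta\sqrt N)$.

This $R_0$ has an orthogonal polar factor $X$ that is a reflection in $\ker\mathcal L$. For $\sigma=-1$, take its sign. For $\sigma=+1$, take for $V$ a blockwise polar factor of its upper right corner. As $R$ is orthogonal, $\|X-R_0\|\le\|R-R_0\|$. Hence $\Theta(R)\ge\Theta(X)-O(\eta N)$. With (2), we conclude that every reflection satisfies
$$J(R)\ge\eta^2(2\kappa-O(\eta))N .$$

Fix a small absolute $\eta$. Then $J\le\kappa\eta^2N/2$ at the reflection constructed in the halting case, while $J\ge\kappa\eta^2N$ everywhere in the other case.

**Step 4: returning to projections.** For $R=2P-I$,
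$$\|\mathcal L(R)\|^2=2\operatorname{Tr}Z^2+2\sigma\operatorname{Tr}RZRZ,\qquad \operatorname{Tr}RZRZ=4\|PZP\|^2-4\operatorname{Tr}Z^2P+\operatorname{Tr}Z^2 .$$
The other terms of $J$ are affine in $P$. Thus $J(R)=8\sigma\psi(P)+\beta n$ for a computable rational $\beta$ and a computable rational symmetric $K$ of operator norm $O(1)$. Neither depends on $n$. Take $\vartheta=(\kappa\eta^2p/2-\beta)/8$. Since $d\le6cp$, the claim holds with $\varepsilon_1=\kappa\eta^2/(96c)$. $\square$

### C.3 Theorem 1

Apply Proposition 3, with $\sigma=+1$ for the minimum and $\sigma=-1$ for the maximum. Let $s>0$ be small.

(i) Put $A=I+s^2K/6$ and $\Sigma_l=I+s^4\Delta_l$, where
$$\Delta_1=2A,\qquad\Delta_2=-A+sZ,\qquad\Delta_3=-A-sZ .$$
The covariances average to $I$. For $P$ of rank $kn$,
$$\sum_l\|P\Delta_lP\|^2=6\|PAP\|^2+2s^2\|PZP\|^2=6kn+2s^2\psi(P)+O(s^4dn).$$
In (1) we have $C_l^{-1}=I+O(s^4)$ in operator norm. Hence
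$$S(z;l)=s^8\Big(kn+\tfrac{s^2}3\psi(P)+O(s^4dn)\Big).$$

(ii) Put $A=I+s^2K/4$, and let the two states be $x\mid y\sim\mathcal N(\pm s^2Ay,\ I\pm s^3Z)$. With $E=s^3W^\top ZW$, the Gaussian divergence formula gives
$$S(z;l\mid y)=\operatorname{Tr}\Big[(I-E^2)^{-1}\big(\tfrac12E^2+s^4W^\top A^2W\big)\Big]=s^4\Big(kn+\tfrac{s^2}2\psi(P)+O(s^4dn)\Big).$$

The errors are uniform in $n$ and $P$. Fix an absolute $s$ so small that the streams are regular and each $O(s^4dn)$ term is at most $s^2\varepsilon_1dn/12$ in absolute value. The optimal values in the halting and non-halting cases then lie on opposite sides of a computable interval of length at least $s^{10}\varepsilon_1d/6$. An approximation to within a third of that length would decide whether $\mathsf T$ halts. $\square$

### C.4 Proposition 4

Whitening does not change $\nu$. If $k\le\nu$, Fact 5 gives a complex $k$-dimensional subspace of $\mathbb C^d$ on which both covariance differences vanish as Hermitian forms. Under $\mathbb C^d=\mathbb R^d\otimes\mathbb R^2$, it becomes a real subspace of dimension $2k$ on which the three forms $\Sigma_l\otimes I_2$ agree. So $D_2^-(k)=0$.

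If $k>\nu$, some combination of the differences has $d-\nu$ eigenvalues at most $-\mu$, for some $\mu>0$. By interlacing, each of its compressions of rank $kn$ has at least $(k-\nu)n$ such eigenvalues. By (1), $S(z;l)/n$ is then bounded below by a positive number depending only on the stream.

Finally, $\nu$ is computable by quantifier elimination over the reals. $\square$

### C.5 Theorem 2

#### C.5.1 Passing to a block diagonal projection

Consider a direct sum of $b\ge2$ blocks of equal dimension $N'$, labelled by distinct integers. Call a matrix $A$ *homogeneous* if, for some $\omega$, its block $A_{ww'}$ vanishes unless $w+w'=\omega$. The next lemma is a stable form of passing from a subspace to its leading terms.

**Lemma 2.** *For every $b$ and $\delta\in(0,1)$ there is $\delta'>0$, independent of $N'$, with the following property. For every projection $P$ there is a block diagonal projection $Q$ with $\operatorname{Tr}Q\ge\operatorname{Tr}P-\delta N'$ such that, for every homogeneous contraction $A$,*
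$$\|PAP\|\le\delta'\sqrt{N'}\quad\Longrightarrow\quad\|QAQ\|\le\delta\sqrt{N'} .$$

*Proof.* Let $L=\lceil b/\delta\rceil$, $\tau_j=(\delta/b^2)^{3^j}$ and $\delta'=\tau_{L^b}^3$. Let $\Pi_w$ be the coordinate map onto block $w$. We visit the labels in increasing order, maintaining a subspace $H$ and an interval of indices. Initially $H$ is the range of $P$ and the interval is $[0,L^b]$.

At label $w$, cut the interval into $L$ equal parts. The map $\Pi_w|_H$ has at most $N'$ nonzero singular values. So for some part $[j_0,j_1]$, at most $N'/L$ of them lie in $(\tau_{j_1},\tau_{j_0})$. Keep that part as the new interval. Let $H_w$ be spanned by the right singular vectors with value at least $\tau_{j_0}$. Replace $H$ by the span of those with value at most $\tau_{j_1}$, including the kernel.

The final interval is some $[j,j+1]$. Put $\tau=\tau_j$. Since the intervals are nested, every unit vector $v\in H_w$ satisfies
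$$|\Pi_wv|\ge\tau,\qquad|\Pi_iv|\le\tau^3\quad(i<w).$$
The final $H$ is zero, because $b\tau^6<1$. Let $Q_w$ project onto $\Pi_wH_w$, and put $Q=\bigoplus_wQ_w$. Then $\operatorname{Tr}Q\ge\operatorname{Tr}P-bN'/L$.

Let $K_w$ be the pseudoinverse of $\Pi_w|_{H_w}$. Its range lies in that of $P$, and
$$\Pi_wK_w=Q_w,\qquad\|K_w\|_{\rm op}\le\tau^{-1},\qquad\|\Pi_iK_w\|_{\rm op}\le\tau^2\quad(i<w).$$
For $w+w'=\omega$, expand
$$K_w^\top AK_{w'}=\sum_{i+i'=\omega}(\Pi_iK_w)^\top A_{ii'}\,\Pi_{i'}K_{w'} .$$
The left side has norm at most $\tau^{-2}\delta'\sqrt{N'}\le\tau\sqrt{N'}$. The term $i=w$ is $Q_wA_{ww'}Q_{w'}$. Every other term has $i<w$ or $i'<w'$, so its operator norm is at most $\tau$. Hence $\|Q_wA_{ww'}Q_{w'}\|\le b\tau\sqrt{N'}$. There are at most $b$ such blocks, and $b^2\tau\le\delta$. $\square$

#### C.5.2 The four states

Take $B,p,r$ from Proposition 2 and let $h=c^2$. Let $F_1,\dots,F_h$ be the $cp\times cp$ matrices obtained by keeping one block of $B$ and setting the others to zero.

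Take $4h-1$ copies of $\mathbb R^{cp}$, labelled $1,\dots,2h$ and $-1,\dots,-(2h-1)$. Define three symmetric matrices by the following blocks and their transposes:

- $\Delta_1$ has $I$ at $(i,-i)$, for $1\le i<2h$.
- $\Delta_2$ has $I$ at $(i+1,-i)$, for $1\le i<2h$.
- $\Delta_3$ has $F_j$ at $(j,2h+1-j)$, for $1\le j\le h$.

They are homogeneous contractions, with $\omega=0$, $1$ and $2h+1$. Set
$$\Delta_4=-\Delta_1-\Delta_2-\Delta_3,\qquad\Sigma_l=I+\Delta_l/6,\qquad d=(4h-1)cp,\qquad k=(2h-1)cp+r .$$
The stream is regular. By (1), $S(z;l)$ is within absolute constant factors of $\sum_l\|P\Delta_lP\|^2$.

**If $\mathsf T$ halts**, let $P_0$ be the packing of Proposition 2(i). It is block diagonal, so $P_0F_jP_0=0$ for all $j$. Place $P_0$ in every copy with a positive label and $I-P_0$ in every copy with a negative label. The resulting projection has rank $kn$, and $P\Delta_lP=0$ for all $l$.

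**For machines that do not halt**, suppose no absolute $\varepsilon$ works. Then there is a sequence of such machines, windows and projections $P$ of rank $kn$ with $\|P\Delta_lP\|^2=o(N)$ for every $l$. Along this sequence, write $X\approx Y$ for $\|X-Y\|^2=o(N)$.

Lemma 2 gives projections $Q_w$ on $\mathbb R^{cp}\otimes\mathbb R^n$ with $\sum_w\operatorname{Tr}Q_w\ge kn-o(N)$ and
$$Q_{-i}Q_i\approx0,\qquad Q_{-i}Q_{i+1}\approx0,\qquad Q_jF_jQ_{2h+1-j}\approx0 .$$
The symmetric matrix $Y_i=I-Q_{-i}-Q_{i+1}$ satisfies $Y_i^2\approx Y_i$. Rounding its eigenvalues gives a projection $T_i\approx Y_i$. By Cauchy–Schwarz, their traces differ by $o(N)$.

Let $Q$ project onto the intersection of the range of $Q_1$ with the kernels of all the $T_i$. Then
$$\operatorname{Tr}Q\ge\operatorname{Tr}Q_1-\sum_{i=1}^{2h-1}\operatorname{Tr}T_i=\sum_w\operatorname{Tr}Q_w-(2h-1)cN-o(N)\ge rn-o(N).$$

We claim that $Q_iQ\approx Q$ for $1\le i\le2h$. This is exact for $i=1$. If it holds for $i$, then $Q_{-i}Q\approx Q_{-i}Q_iQ\approx0$, and so
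$$Q\approx(Q_{-i}+Q_{i+1}+T_i)Q\approx Q_{i+1}Q .$$
The claim follows, and with it $QF_jQ\approx QQ_jF_jQ_{2h+1-j}Q\approx0$ for every $j$.

Apply Lemma 2 again, now to $Q$ and the $c$ blocks of $\mathbb R^{cp}\otimes\mathbb R^n$. Each $F_j$ is homogeneous, since it has at most one nonzero block. We obtain a block diagonal projection $P'$ with
$$\operatorname{Tr}P'\ge rn-o(N),\qquad P'BP'=\sum_jP'F_jP'\approx0 .$$
This contradicts Proposition 2(ii). $\square$

### C.6 Theorem 3

Take $B,p,r$ from Proposition 2. Let $d=cp$ and $T=\bigoplus_{i=1}^c(1+\eta i)I_p$. Under DGP-2, set
$$A_1=\tfrac12T,\qquad\Sigma_1=T-\eta B-\tfrac14T^2,\qquad A_2=\tfrac12I,\qquad\Sigma_2=\tfrac34I .$$
For small $\eta>0$ the stream is regular. The covariance of $x$ is $T-\eta B$ in state 1 and $I$ in state 2. The two least-squares maps from $z$ to the labels are therefore
$$\tfrac12TW\big(W^\top(T-\eta B)W\big)^{-1}\qquad\text{and}\qquad\tfrac12W .$$
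They agree exactly when $TP=P(T-\eta B)P$, that is, when $PBP=0$ and $TP=PTP$. The second condition says that $P$ commutes with $T$, which means that $P$ is block diagonal.

The common predictor is $\frac12Px$. Its expected squared error is
$$dn-\tfrac18\operatorname{Tr}[(I+T)P]=dn-\tfrac14\operatorname{Tr}P+O(\eta N).$$
If $\mathsf T$ halts, some admissible feature has $\operatorname{Tr}P=rn$. Otherwise all admissible features have $\operatorname{Tr}P\le rn-\varepsilon_0N$. For a small absolute $\eta$, the values of $R_{\rm IRM}$ in the two cases are separated by a computable interval of length $\varepsilon_0d/(8c)$. $\square$

### C.7 Corollaries 1 and 2

Each $D_n^-(k)$ can be computed to any accuracy by quantifier elimination. A computable bound on the window would therefore give $D^-(k)$ to within $\varepsilon d$, contrary to Theorem 1.

Suppose a sound system proved $D^-(k)>0$ for every stream in case (ii) of Theorem 2. Running $\mathsf T$ while enumerating the system's proofs would then decide whether $\mathsf T$ halts. $\square$

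## D MATHEMATICAL ELEMENTS

### D.1 Games

A *game* is a list of question pairs $(u_e,v_e)$, $e=1,\dots,M$, each with a set of rejected answer pairs in $\{1,\dots,a\}^2$. Repetitions are allowed, so any rational question distribution can be represented.

A *strategy* of dimension $n$ assigns to each question $u$ of the first player projections $E_u^1,\dots,E_u^a$ on $\mathbb R^n$ that sum to $I$. It likewise assigns projections $F_v^\beta$ to the second player. Its *loss* is
$$\frac1{Mn}\sum_e\ \sum_{(\alpha,\beta)\text{ rejected at }e}\operatorname{Tr}E^\alpha_{u_e}F^\beta_{v_e}.$$

**Fact 1** (Ji et al., 2020; Dong et al., 2024). *There are absolute constants $a$ and $\gamma>0$, and an algorithm that maps $\mathsf T$ to a game. If $\mathsf T$ halts, some strategy has loss $0$. Otherwise every strategy has loss at least $\gamma$.*

The strategies above are the projective strategies on a maximally entangled state. Complex ones become real on doubling $n$. Fact 1 also follows from Corollary 18 of arXiv:2612.47621, which gives a constant gap and perfect finite-dimensional strategies for linear systems with three variables per equation. Such strategies can be taken in the above form (Cleve & Mittal, 2014).

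### D.2 Spectral Gaps

**Fact 2** (Ershov & Jaikin-Zapirain, 2010). *The group $EL_3(\mathbb Z[t])$, generated by the twelve elementary matrices with off-diagonal entry $1$ or $t$, has property (T). Thus, in every orthogonal representation, the distance from a vector $\xi$ to the fixed subspace is $O(\max_s\|s\xi-\xi\|)$, where $s$ ranges over these generators.*

**Fact 3** (Expanders; see Hoory et al., 2006). *There is an absolute $g_0$ such that every finite set carries permutations $\pi_1,\dots,\pi_{g_0}$ with*
$$\sum_e|f(e)-\bar f|^2\le\sum_{j}\sum_e|f(\pi_je)-f(e)|^2$$
*for every real function $f$, where $\bar f$ is its mean.*

### D.3 Compressions

**Fact 4** (Cauchy interlacing; Fan & Pall, 1957). *A real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_d$ has a compression with eigenvalues $\mu_1\le\dots\le\mu_k$ if and only if $\lambda_i\le\mu_i\le\lambda_{i+d-k}$ for all $i$.*

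**Fact 5** (Li & Sze, 2008, Theorem 3.1). *For Hermitian $A$ and $A'$, the largest dimension of a complex subspace on which both forms vanish equals the minimum over $\theta$ of the number of nonnegative eigenvalues of $\cos\theta\,A+\sin\theta\,A'$.*
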